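# Cutting-Plane Sliding for Composite Variational Inequalities with Few Non-Monotone Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a variational inequality whose operator satisfies the Minty assumption and is the sum of an $L_q$-Lipschitz monotone operator $Q$ and an $L_p$-Lipschitz non-monotone operator $P$. We ask how its complexity changes when $P$ involves only a fixed number $k\ge 2$ of the variables. The two oracles turn out not to admit simultaneously optimal complexities. If $Q$ is affine and $N_P$ calls of $P$ are allowed, the optimal number of calls of $Q$ is, up to logarithms,
$$\frac{L_qD}{\varepsilon}+\frac{L_pL_qD^2}{\varepsilon^2\,N_P^{1/(k-1)}},$$
where $D$ bounds the distance to the solution. The optimal total number of calls is therefore of order $\varepsilon^{-(2-2/k)}$, in place of the known $\varepsilon^{-2}$. The same formula gives the optimal number of parallel rounds for an arbitrary monotone $Q$, and its square root does so for the gradient of a convex function. The algorithm is deterministic, and the lower bounds hold for randomized methods.

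## 1 Introduction

Variational inequalities (VIs) describe equilibria in games, networks and learning problems [1]. Monotonicity of the operator is a global property, and a small part of a model can destroy it. One player with a non-convex cost is enough, and so are a few nonlinear elements in a large linear system. It is natural to ask what such a defect costs.

The two extreme cases are well studied. For a Lipschitz monotone operator, anchored methods reach residual $\varepsilon$ in $\mathcal O(\varepsilon^{-1})$ calls [2]. Under the weaker Minty assumption, Extragradient [3] needs $\mathcal O(\varepsilon^{-2})$ calls [4]. Ellipsoid methods make the dependence on $\varepsilon$ logarithmic, at the price of a polynomial dependence on the full dimension [5, 6]. Without any such assumption, the problem is as hard as finding a Brouwer fixed point [7, 8].

For a sum of two terms, sliding methods [9, 10] aim to call each oracle only as often as its own term requires. Emelyanov, Tikhomirov, Beznosikov and Gasnikov [11] brought this technique to Minty problems with operator $R=P+Q$, where only $Q$ is monotone. For $L_q\ge L_p$, their method with the inner solver of [2] makes
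$$\mathcal O\left(\frac{L_p^2D^2}{\varepsilon^2}\right)\text{ calls of }P\qquad\text{and}\qquad \mathcal O(\kappa)\text{ calls of }Q,\qquad \kappa:=\frac{L_pL_qD^2}{\varepsilon^2}.$$
These bounds measure the non-monotone part by its Lipschitz constant. They are the same whether it involves three variables or all of them.

**Our contribution.** We let $P$ act on $k$ variables and place no bound on the total dimension. For every fixed $k\ge2$ and every budget $N_P$ above a logarithmic threshold, we prove that the optimal number of rounds of calls of $Q$ is
$$N_Q=\widetilde\Theta\left(\left(\frac{L_qD}{\varepsilon}+\frac{\kappa}{N_P^{1/(k-1)}}\right)^{\nu}\right).\tag{1}$$
Here $\nu=1$ for monotone $Q$, and $\nu=1/2$ for gradients of convex functions. For affine monotone $Q$, formula (1) with $\nu=1$ also counts individual calls. For this class there are two notable consequences.

- A logarithmic number of calls of $P$ is achievable. The monotone rate $\widetilde{\mathcal O}(L_qD/\varepsilon)$ for $Q$ is also achievable. No method achieves both.
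- The optimal total number of calls is $\widetilde\Theta(L_qD/\varepsilon+\kappa^{1-1/k})$. The rate is $\varepsilon^{-1}$ for two non-monotone variables, $\varepsilon^{-4/3}$ for three and $\varepsilon^{-3/2}$ for four.

Taking $k$ large also shows that the exponent in the $Q$-complexity of the method of [11] is optimal on its own problem class.

Several ingredients come from earlier work. Our inner problem is a block-weighted form of the one in [10, 11]. Combining cutting planes in a small block with a first-order method in a large block is known for convex problems [12], and the elimination of a block is known for monotone VIs [13]. Strict cuts for Minty problems are due to Anagnostides, Farina, Sandholm and Zhang [5], who obtain them from one extragradient step. Regularization can destroy the Minty property, as noted in [6]. Our new step is a local fixed-point search that makes the cut deep enough to survive regularization.

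The lower bound uses the theorem of Chen and Teng [8], together with the standard tools of chain-structured instances [14] and random rotations [15, 16]. It rests on the observation that a hard Brouwer field becomes a Minty operator after a constant shift, and that $Q$ can hide this shift at the end of a long chain.

**Notation.** Norms are Euclidean, $\Pi_S$ is the projection onto $S$, and $\mathbf 1$ is the all-ones vector. We write $x=(y,z)\in\mathbb R^k\times\mathbb R^{d-k}$ and $R=(R_y,R_z)$. Constants in $\mathcal O,\Omega,\Theta$ may depend on $k$ but not on $d$. A tilde hides powers of $\ell:=\ln(20L_qD/\varepsilon)$.

## 2 Problem setting

Given $P,Q:\mathbb R^d\to\mathbb R^d$, we seek an *$\varepsilon$-solution*:
$$\text{Find } x\in\mathbb R^d:\ \|R(x)\|\le\varepsilon,\qquad R:=P+Q.\tag{2}$$
The starting point is the origin. The first three assumptions are those of [11].

**Assumption 1.** There is $x^*=(y^*,z^*)$ with $\|x^*\|\le D$ such that $\langle R(x),x-x^*\rangle\ge0$ for all $x$.

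**Assumption 2.** $Q$ is monotone and $L_q$-Lipschitz.

**Assumption 3.** $P$ is $L_p$-Lipschitz.

By continuity, Assumption 1 gives $R(x^*)=0$. We add one structural assumption.

**Assumption 4.** $P(y,z)=(p(y),0)$ for some $p:\mathbb R^k\to\mathbb R^k$.

The operator $Q$ may couple all variables. Two situations lead to Assumption 4.

1. **A few non-convex terms.** A convex program or a monotone game is modified by non-convex costs that involve only $k$ variables.
2. **A linear system with nonlinear feedback.** Here $Q$ is affine and $P(x)=U\varphi(V^\top x)$ with known matrices $U,V$. After a rotation, Assumption 4 holds with $k=\operatorname{rank}[U\ V]$.

Throughout, $L_p\le L_q$ and $\varepsilon\le L_pD$, and these parameters are known. A *call* returns the value of $P$ or $Q$ at one point. A *round* is a batch of calls of $Q$ whose points are all chosen before any of them is answered. Other computation is free. We set $\nu=1/2$ when $Q$ is promised to be the gradient of a convex function, and $\nu=1$ otherwise.

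## 3 Algorithm

A parameter $n\in[1,L_pD/\varepsilon]$ selects a point on the trade-off curve. Put
$$r=\frac{n\varepsilon}{L_p},\qquad \mu=\frac{r\varepsilon}{20D^2},\qquad \eta=\frac{\varepsilon}{100L_p},\qquad \delta=\frac{\varepsilon^2}{1000\,kL_pL_qD}.\tag{3}$$
For $a\in\mathbb R^k$, define
$$B_a(y,z):=Q(y,z)+\big(2L_p(y-a),\ \mu z\big).$$
Since $\mu\le L_p$, this operator is $\mu$-strongly monotone and $3L_q$-Lipschitz. Let $\tilde u(a)$ be its zero, and let $J(a)\in\mathbb R^k$ be the first block of $\tilde u(a)$. Finally, put $a(y):=y-p(y)/(2L_p)$.

> **Algorithm 1: Cutting-Plane Sliding**
>
> 1. Set $S_0=\{y\in\mathbb R^k:\|y\|\le2D\}$.
> 2. For $t=0,1,2,\dots$, repeat lines 3–7.
> 3. Let $c^t$ be the centroid of $S_t$, and let $\Pi_t$ be the projection onto the ball of radius $r$ around $c^t$.
> 4. Find $y^t$ with $\|y^t-\Pi_tJ(a(y^t))\|\le\eta$.
> 5. Find $u^t$ with $\|u^t-\tilde u(a(y^t))\|\le\delta$.
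> 6. If $\|R(u^t)\|\le\varepsilon$, return $u^t$.
> 7. Set $S_{t+1}=\{y\in S_t:\langle R_y(u^t),y-c^t\rangle\le0\}$.

The point $\tilde u(a(y))$ is a sliding step in which $P$ is frozen at $y$. The term $\mu z$ makes this step cheap, but it violates the Minty inequality by up to $\mu D^2/4$. Line 4 compensates for this. It produces either a solution or a point at distance at least $r$ from $c^t$ at which $-R_y$ points away from $c^t$. Such a point gives a cut with margin of order $r\varepsilon$, which absorbs the violation. Increasing $r$ therefore spends calls of $P$ to save calls of $Q$.

## 4 Convergence analysis

**Theorem 1.** *Let $k\ge2$ and let Assumptions 1–4 hold. With the tuning (3), Algorithm 1 returns an $\varepsilon$-solution after*
$$\mathcal O\big(n^{k-1}\ell\big)\ \text{calls of }P\qquad\text{and}\qquad\mathcal O\big((\kappa/n)^\nu\ell^2\big)\ \text{rounds of }Q.$$
*Each round contains $\mathcal O(n^k)$ calls, and at most $k+1$ calls if $Q$ is affine.*

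We use three published results.

- **(F1)** [7] Let $k\ge2$ and $\gamma\in(0,1)$. For an $L$-Lipschitz map $\Phi:[0,1]^k\to[0,1]^k$, a point with $\|\Phi(y)-y\|\le\gamma$ can be found deterministically with $\mathcal O(((L+1)/\gamma)^{k-1})$ evaluations.
- **(F2)** For a $\mu$-strongly monotone $L$-Lipschitz operator, Extragradient reduces the distance to the zero by a factor $\Gamma\ge2$ in $\mathcal O((L/\mu)\ln\Gamma)$ calls [17]. If the operator is a gradient, $\mathcal O(\sqrt{L/\mu}\,\ln(\Gamma L/\mu))$ calls suffice [14].
- **(F3)** [18] A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

The tuning (3) gives
$$100\eta\le r\le D,\qquad \mu D\le\frac{\varepsilon}{20},\qquad \delta\le\frac{\eta}{10k},\qquad L_q\delta\le\frac{\varepsilon r}{1000D},\qquad \frac{L_q}{\mu}=\frac{20\kappa}{n}.\tag{4}$$
The proof needs two lemmas. The first shows that the cuts are valid.

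**Lemma 1.** *If iteration $t$ does not return, then $\langle R_y(u^t),c^t-y'\rangle>0$ whenever $\|y'-y^*\|\le r/10$.*

**Proof of Lemma 1.** We omit the index $t$. Write $\tilde u=\tilde u(a(y))=(w,z)$, $s=\|y-w\|$ and $g=R_y(\tilde u)$. The equation $B_{a(y)}(\tilde u)=0$ gives
$$g=2L_p(y-w)+p(w)-p(y),\qquad R_z(\tilde u)=-\mu z.$$
In particular, $\|g\|\le3L_ps$. Assumption 1 at $\tilde u$ reads
$$\langle g,w-y^*\rangle\ge\mu\langle z,z-z^*\rangle.\tag{5}$$
By (4), we also have
$$\|R(u)-R(\tilde u)\|\le 2L_q\delta\le\frac{\varepsilon r}{500D}.\tag{6}$$

Suppose that $s\le10\eta$. Then $\|g\|\le0.3\varepsilon$ and
$$\|w-y^*\|\le s+\|y-c\|+\|c-y^*\|\le10\eta+(r+\eta)+3D\le5D.$$
Put $\zeta=\mu\|z\|$. Multiplying (5) by $\mu$, we obtain
$$\zeta^2\le\mu D\,\zeta+1.5\,\varepsilon\mu D\le0.05\,\varepsilon\zeta+0.075\,\varepsilon^2.$$
Hence $\zeta\le0.3\varepsilon$ and $\|R(\tilde u)\|\le0.6\varepsilon$. By (6) the iteration returns, contrary to the hypothesis.

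Thus $s>10\eta$, that is, $L_ps>\varepsilon/10$. Line 4 gives $\|y-\Pi w\|\le\eta$, so $\sigma:=\|w-\Pi w\|\ge s-\eta>0$. Therefore $w=c+(r+\sigma)e$ and $w-\Pi w=\sigma e$ for a unit vector $e$. It follows that $\langle w-y,e\rangle\ge s-2\eta$, and
$$-\langle g,e\rangle\ge2L_p(s-2\eta)-L_ps\ge0.6\,L_ps.$$
Consequently, $\langle g,c-w\rangle\ge0.6\,L_psr$. On the other hand, (5) gives
$$\langle g,w-y^*\rangle\ge-\frac{\mu D^2}{4}=-\frac{r\varepsilon}{80}\ge-\frac{L_psr}{8}.$$
Adding these two bounds and using $\langle g,y^*-y'\rangle\ge-0.3\,L_psr$, we get
$$\langle g,c-y'\rangle\ge0.175\,L_psr\ge0.0175\,\varepsilon r.$$
Since $\|c-y'\|\le4D$, inequality (6) shows that replacing $g$ by $R_y(u)$ changes the left side by at most $0.008\,\varepsilon r$. $\square$

The second lemma bounds the cost of an iteration.

**Lemma 2.** *One iteration can be performed with $\mathcal O(n^{k-1})$ calls of $P$ and $\mathcal O((\kappa/n)^\nu\ell)$ rounds of the sizes stated in Theorem 1.*

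**Proof of Lemma 2.** Monotonicity of $Q$ at $\tilde u(a)$ and $\tilde u(a')$ gives
$$\big\langle (a-a')-(J(a)-J(a')),\,J(a)-J(a')\big\rangle\ge0,$$
so $J$ is $1$-Lipschitz. If $Q$ is affine, then so is $J$.

Let $c=c^t$. We have
$$B_{a(c)}(0)=R(0)+\big(p(c)-p(0)-2L_pc,\ 0\big),$$
and this vector has norm at most $8L_qD$. Hence, for $\|a-a(c)\|=\mathcal O(D)$,
$$\|\tilde u(a)\|\le\|B_a(0)\|/\mu=\mathcal O(L_qD/\mu).$$
By (F2), (3) and (4), we can compute such a $\tilde u(a)$ to accuracy $\delta$ with $\mathcal O((\kappa/n)^\nu\ell)$ calls of $Q$ and no calls of $P$. Different values of $a$ can be treated in parallel.

Let $C=c+[-r,r]^k$. The map $a(\cdot)$ is $3/2$-Lipschitz, so it sends $C$ into the ball $\mathcal B$ of radius $\rho=2\sqrt k\,r$ around $a(c)$. We build a model $\hat J$ of $J$ on $\mathcal B$ from values computed to accuracy $\delta$.

- For general $Q$, use multilinear interpolation on a grid of mesh $\eta/(4\sqrt k)$. This requires $\mathcal O(n^k)$ nodes, and the error is at most $\eta/4+\delta$.
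- For affine $Q$, use affine interpolation at the $k+1$ nodes $a(c)$ and $a(c)+\rho e_i$. The error is at most $(2k+1)\delta$.

In both cases $\|\hat J-J\|\le\eta/2$ on $\mathcal B$. The spacing of the nodes is at least $\delta$, so each partial derivative of $\hat J$ has norm at most $3$.

The map $\Phi(y)=\Pi_t\hat J(a(y))$ therefore sends $C$ to itself and is $5\sqrt k$-Lipschitz. Evaluating it costs one call of $P$. Since $r/\eta=100n$, (F1) finds $y^t\in C$ with $\|y^t-\Phi(y^t)\|\le\eta/2$ in $\mathcal O(n^{k-1})$ evaluations. This point satisfies line 4. Lines 5 and 6 need one more inner solve and a constant number of further calls. $\square$

**Proof of Theorem 1.** The ball of radius $r/10$ around $y^*$ lies in $S_0$, and by Lemma 1 no cut removes any part of it. After $t$ cuts, (F3) gives
$$(r/10)^k\le(1-1/e)^t(2D)^k.$$
Hence $t\le3k\ln(20D/r)\le3k\ell$. Lemma 2 completes the proof. $\square$

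**Remark 1.** For $k=1$ there is no polynomial trade-off. Take $n=L_pD/\varepsilon$, so that there are $\mathcal O(1)$ iterations. Replace (F1) by bisection, and compute grid values only when they are needed. This gives $\mathcal O(\ell)$ calls of $P$ and $\mathcal O((L_qD/\varepsilon)^\nu\ell^2)$ individual calls of $Q$, whether or not $Q$ is affine.

## 5 Lower bounds

We consider randomized algorithms that make at most $N_P\ge1$ calls of $P$ and at most $N_Q$ rounds of at most $M$ calls of $Q$, interleaved in any order. The numbers $N_P,N_Q,M$ may depend on all parameters except $d$. There is no linear-span restriction.

**Theorem 2.** *Let $k\ge2$, and let $L_pD/\varepsilon$ exceed a sufficiently large constant depending on $k$. Suppose that an algorithm returns an $\varepsilon$-solution with probability at least $1/2$ on every problem satisfying Assumptions 1–4 in which $Q$ is affine (case $\nu=1$), or on every such problem in which $Q$ is the gradient of a convex function (case $\nu=1/2$). Then, whatever the value of $M$,*
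$$N_Q=\Omega\left(\left(\frac{L_qD}{\varepsilon}+\frac{\kappa}{N_P^{1/(k-1)}}\right)^\nu\right).$$

The hard problems offer two routes to a solution. One solves a Brouwer problem stored in $P$, and the other traverses a chain stored in $Q$.

### 5.1 The non-monotone part

A *discrete Brouwer function* is a map $f:\{0,\dots,n\}^k\to\{0,\pm e_1,\dots,\pm e_k\}$ such that $v+f(v)$ always lies in the grid and $\|f(v)-f(v')\|_\infty\le1$ whenever $\|v-v'\|_\infty\le1$. Every such function has a zero.

- **(F4)** [8, Theorem 2.2] For fixed $k\ge2$ and all large $n$, every randomized algorithm that finds a zero of any given discrete Brouwer function makes $\Omega(n^{k-1})$ queries in expectation on some such function.

Let $n\ge28$ be an integer. Let $\bar f$ be the multilinear interpolation of $f$, and let $\pi$ be the projection onto $[0,n]^k$. Define
$$\beta(y)=y-\pi(y)-\bar f(\pi(y)),\qquad b=7\cdot\mathbf 1,\qquad y^*=f(0)-b.$$
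The field $\beta$ is $3\sqrt k$-Lipschitz, and evaluating it takes $2^k$ queries to $f$. Every coordinate of $y^*$ is $-7$ or $-6$.

We also need a bounded function whose gradient equals $b$ near the cube:
$$\psi(y)=7\sum_{i=1}^k\int_0^{y_i}\min\{1,(3-|s|/n)_+\}\,ds.$$
It satisfies $|\psi|\le18kn$ and $\|\nabla\psi\|\le7\sqrt k$, and $\nabla\psi$ is $1$-Lipschitz.

**Lemma 3.**

*(a) If $\|\beta(y)\|<1/\sqrt k$, then any grid cell containing $\pi(y)$ has a vertex at which $f=0$.*

*(b) Both $F=\beta+b$ and $F=\beta+\nabla\psi$ satisfy*
$$\langle F(y),y-y^*\rangle\ge\frac{\|y-y^*\|^2}{4n}\qquad\text{for all }y\in\mathbb R^k.$$

**Proof of Lemma 3.** (a) We have $\bar f_i\le0$ on the face $y_i=n$ and $\bar f_i\ge0$ on the face $y_i=0$. Hence $|\beta_i(y)|\ge|\bar f_i(\pi(y))|$ for every $i$. If a cell has no zero vertex, its vertex values are signed unit vectors, no two of which are opposite. Then $\|\bar f\|_1=1$ on the cell, and so $\|\beta(y)\|\ge1/\sqrt k$.

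(b) Put $\Delta=y-y^*$, $\omega=\Delta-\pi(y)$ and $E=\bar f(\pi(y))-f(0)$. Then $\beta(y)+b=\omega-E$ and $\|E\|\le2$. If $y_i\le0$, then $\omega_i=\Delta_i$. If $y_i>0$, then
$$6\le\omega_i\le\Delta_i\le\omega_i+n\le n\omega_i.$$
In both cases $\omega_i\Delta_i\ge\Delta_i^2/n$. We claim that
$$\langle\omega-E,\Delta\rangle\ge\tfrac12\langle\omega,\Delta\rangle.\tag{7}$$
If all $y_i\le0$, then $E=0$ and the claim is clear. Otherwise, use
$$(\omega_i-E_i)\Delta_i\ge\begin{cases}\tfrac12\omega_i\Delta_i-\tfrac12E_i^2,& y_i\le0,\\[2pt] \tfrac12\omega_i\Delta_i+6,& y_i>0.\end{cases}$$
The losses in the first line total at most $2$, and the second line occurs at least once. This proves (7), and with it the bound for $\beta+b$.

Replacing $b$ by $\nabla\psi(y)$ affects only coordinates with $|y_i|>2n$. For these, $|\omega_i|\ge n\ge28$, so the loss is at most $7|\Delta_i|\le\omega_i\Delta_i/4$. $\square$

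### 5.2 The monotone part

Let $z=(z_1,\dots,z_m)$, where $z_j$ lies in a copy $H_j$ of $\mathbb R^h$. Take independent Haar-distributed orthogonal maps $O_j:H_j\to H_{j+1}$. Fix a known unit vector $v_1$ and set $v_{j+1}=O_jv_j$. Define
$$Kz=(z_1,\ z_2-O_1z_1,\ \dots,\ z_m-O_{m-1}z_{m-1}).$$
Then
$$\|K\|\le2,\qquad\|K^{-1}\|\le m,\qquad\langle Kz,z\rangle\ge\tfrac12\|z_m\|^2,\qquad\|Kz\|^2\ge\tfrac1m\|z_m\|^2.\tag{8}$$
The first two bounds hold because $\|I-K\|\le1$ and $(I-K)^m=0$. The third follows from $2\langle O_jz_j,z_{j+1}\rangle\le\|z_j\|^2+\|z_{j+1}\|^2$. The fourth follows from $\|z_m\|\le\sum_j\|(Kz)_j\|$.

Rescaling the argument and the values of the operators preserves $L_q/L_p$ and $L_pD/\varepsilon$. We may therefore assume that $\varepsilon=1/(2\sqrt k)$, $L_p=16\sqrt k$ and $D$ is large, in particular $D\ge28\sqrt k$. For an integer $n$ with $28\le n\le\lceil D\rceil$, set
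$$\Lambda=\frac{L_q}{8}\ge2,\qquad m=\left\lfloor\Big(\frac{\Lambda D^2}{1200kn}\Big)^{\nu}\right\rfloor,\qquad\alpha=\frac{D}{\sqrt{2m}},\qquad z^*=\alpha(v_1,\dots,v_m).\tag{9}$$
For large $D$ we have $m\ge2$. Also $\|(y^*,z^*)\|^2\le49k+D^2/2\le D^2$. We write
$$\xi=z_m/\alpha-v_m.$$

For $\nu=1$, put $\tau=\langle v_m,z_m\rangle/\alpha$ and take
$$p(y)=\beta(y)-y,\qquad Q(y,z)=\big(y+\tau b,\ \Lambda K(z-z^*)\big).\tag{10}$$
For $\nu=1/2$, put $\phi(\xi)=(1-2\|\xi\|^2)_+^2$ and take
$$p(y)=\beta(y)-2y,\qquad Q=\nabla q,\qquad q(y,z)=\|y\|^2+\phi(\xi)\psi(y)+\frac\Lambda2\|K(z-z^*)\|^2.\tag{11}$$
In both cases $Q$ does not depend on $f$.

**Lemma 4.** *Problems (10) and (11) satisfy Assumptions 1–4 with $x^*=(y^*,z^*)$.*

**Proof of Lemma 4.** Assumptions 3 and 4 are immediate. Put $\Delta=y-y^*$.

*Problem (10).* By (9), $\Lambda\alpha^2\ge600kn\ge2n\|b\|^2$. The Lipschitz constant of $Q$ is at most $1+\|b\|/\alpha+2\Lambda\le4\Lambda=L_q/2$. Take a direction $(\dot y,\dot z)$ and put $\dot\tau=\langle v_m,\dot z_m\rangle/\alpha$. By (8), the quadratic form of the linear part of $Q$ in this direction is at least
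$$\|\dot y\|^2-|\dot\tau|\,\|b\|\,\|\dot y\|+n\|b\|^2\dot\tau^2\ge0,$$
so $Q$ is monotone. Next, $R_y=\beta+b+(\tau-1)b$. Lemma 3(b) and (8) give
$$\langle R(x),x-x^*\rangle\ge\frac{\|\Delta\|^2}{4n}-|\tau-1|\,\|b\|\,\|\Delta\|+n\|b\|^2(\tau-1)^2\ge0.$$

*Problem (11).* By (9), $\Lambda\alpha^2/m\ge600kn$. The function $\phi$ takes values in $[0,1]$ and has a $16$-Lipschitz gradient. It also satisfies
$$\|\nabla\phi(\xi)\|\le\min\{3,8\|\xi\|\},\qquad1-\phi(\xi)\le3\|\xi\|.$$
The gradient of $q$ is Lipschitz, so it suffices to bound the Hessian almost everywhere. Its norm is at most
$$3+\frac{21\sqrt k}{\alpha}+\frac{288kn}{\alpha^2}+4\Lambda\le8\Lambda=L_q.$$
With $\dot\xi=\dot z_m/\alpha$, its quadratic form in the direction $(\dot y,\dot z)$ is at least
$$\|\dot y\|^2-42\sqrt k\,\|\dot y\|\,\|\dot\xi\|+(600-288)kn\|\dot\xi\|^2\ge0.$$
Thus $q$ is convex. Finally, $R_y=\beta+\nabla\psi-(1-\phi)\nabla\psi$ and $|\psi(y)\langle\nabla\phi(\xi),\xi\rangle|\le144kn\|\xi\|^2$. Hence
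$$\langle R(x),x-x^*\rangle\ge\frac{\|\Delta\|^2}{4n}-21\sqrt k\,\|\xi\|\,\|\Delta\|+(600-144)kn\|\xi\|^2\ge0.\qquad\square$$

A *chain query* at $z$ returns all the vectors $O_jz_j$ and $O_j^\top z_{j+1}$, and all the numbers $\langle v_j,z_j\rangle$. The next lemma says that knowledge of the vectors $v_j$ advances by at most one block per round.

**Lemma 5.** *Fix $m$, $M$ and $\gamma>0$, and let $h$ be sufficiently large. Consider any randomized algorithm that makes $m-1$ rounds of at most $M$ chain queries. With probability at least $3/4$, all its queries satisfy*
$$|\langle v_m,z_m\rangle|\le\gamma\|z_m\|.\tag{12}$$

**Proof of Lemma 5.** Fix the random seed of the algorithm. Let $W_j\subset H_j$ be the span of all vectors of $H_j$ submitted or received so far, and put $\lambda_j=\|\Pi_{W_j}v_j\|^2$. We always have $\dim W_j\le3Mm$. Below, $o(1)$ refers to $h\to\infty$ and is uniform over algorithms. In each round we first add the submitted vectors to the spaces $W_j$, and then reveal the answers one at a time.

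*Submissions.* Let $j\ge2$. An orthogonal map $U$ of $H_j$ acts on instances by $O_{j-1}\mapsto UO_{j-1}$ and, if $j<m$, by $O_j\mapsto O_jU^\top$. This action preserves the prior, sends $v_j$ to $Uv_j$, and fixes the other $v_i$.

At the start of a round, the conditional law of the instance is invariant under every $U$ that fixes $W_j$ pointwise. This follows by induction on rounds. Given the past, the next queries are fixed, and their answers are equivariant under those $U$ that also fix the queries. Conditioning an invariant law on an equivariant statistic preserves invariance under the stabilizer of its value.

Hence the component of $v_j$ in $W_j^\perp$ is conditionally isotropic. The submissions of one round increase $\mathbb E\lambda_j$ by at most $M/(h-3Mm)=o(1)$.

*Answers.* Now condition on $v_1,\dots,v_m$ as well, so that the scalar answers carry no further information. Let $X\subset W_j$ be the subspace on which the vector answers have revealed $O_j$, and put $X'=X+\mathbb Rv_j$. Conditionally, $O_j$ is known on $X'$ and is a uniformly random isometry from $X'^\perp$ onto $(O_jX')^\perp$.

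If $z_j\in X$, revealing $O_jz_j$ changes nothing. Otherwise it amounts to revealing $g=O_je$ for a unit vector $e\in W_j\cap X^\perp$. Put $W=W_{j+1}$ and $Z=W+\mathbb Rv_{j+1}$, so that $O_jX'\subset Z$. The increase of $\lambda_{j+1}$ is zero if $g\in W$. If $g\notin W$, it is at most
$$\frac{\|\Pi_Zg\|^2-\|\Pi_Wg\|^2}{1-\|\Pi_Wg\|^2}\le\|\Pi_Zg\|^2.$$
Split $e=e'+e''$ with $e'\in X'$ and $e''\perp X'$. If $v_j\in X$, then $e'=0$. Otherwise
$$\|e'\|^2=\frac{\langle e,v_j\rangle^2}{1-\|\Pi_Xv_j\|^2}\le\frac{\lambda_j-\|\Pi_Xv_j\|^2}{1-\|\Pi_Xv_j\|^2}\le\lambda_j.$$
The vector $O_je''$ is isotropic in $(O_jX')^\perp$, and $\dim Z$ is bounded. Hence the conditional expectation of $\|\Pi_Zg\|^2=\|e'\|^2+\|\Pi_ZO_je''\|^2$ is at most $\lambda_j+o(1)$.

Thus one answer $O_jz_j$ increases $\mathbb E\lambda_{j+1}$ by at most $\mathbb E\lambda_j+o(1)$. By symmetry, one answer $O_j^\top z_{j+1}$ increases $\mathbb E\lambda_j$ by at most $\mathbb E\lambda_{j+1}+o(1)$.

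*Induction.* We claim that after the submissions of round $s$, we have $\mathbb E\lambda_j=o(1)$ for all $j>s$. For $s=1$ this is the bound on submissions.

Assume the claim for $s$. First reveal the answers involving $O_{s+1},\dots,O_{m-1}$. There are at most $2Mm$ of them, and they involve only blocks $j>s$, so the estimate is preserved. The remaining answers do not change $W_j$ for $j>s+1$. The bound on submissions then gives the claim for $s+1$.

For $s=m-1$ we obtain $\mathbb E\lambda_m=o(1)$. Markov's inequality completes the proof. $\square$

### 5.3 The trade-off

**Proof of Theorem 2.** Take
$$n=\min\big\{\lceil C_kN_P^{1/(k-1)}\rceil,\ \lceil D\rceil\big\},$$
where $C_k\ge28$ is a sufficiently large constant. In our normalization, $\Lambda D^2=\Theta(\kappa)$ and $\Lambda D=\Theta(L_qD/\varepsilon)$. By (9), it suffices to prove that $N_Q\ge m-1$. Suppose instead that $N_Q\le m-2$.

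Given query access to any discrete Brouwer function $f$, sample the maps $O_j$ and simulate the algorithm within its budgets. Answer calls of $P$ using $f$. For (10), answer calls of $Q$ exactly. For (11), answer them with the term $\phi\psi$ omitted.

Each answer for $Q$ is determined by one chain query. Indeed, $Kz^*=K^\top Kz^*=(\alpha v_1,0,\dots,0)$, and the $j$-th block of $K^\top Kz$ is a fixed linear combination of $z_j$, $O_{j-1}z_{j-1}$ and $O_j^\top z_{j+1}$.

Treat the output $(\hat y,\hat z)$ as one more round. Apply Lemma 5 with a small $\gamma\le1/2$, chosen independently of $f$ and $h$. Every point satisfying (12) has $\|\xi\|^2\ge1-\gamma^2>1/2$, so $\phi$ and $\nabla\phi$ vanish there. On the event of Lemma 5, the simulation therefore agrees with the true run. By Lemma 4, the true run succeeds with probability at least $1/2$. Thus, with probability at least $1/4$, the simulation outputs an $\varepsilon$-solution satisfying (12).

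*Case $n=\lceil D\rceil$.* For such an output, (8) and (9) give
$$\|R_z(\hat y,\hat z)\|\ge\frac{\Lambda D}{2m^{1/\nu}}\ge\frac{600kn}{D}>\varepsilon,$$
which is a contradiction.

*Case $n\ge C_kN_P^{1/(k-1)}$.* In (11) we have $R_y(\hat y,\hat z)=\beta(\hat y)$. In (10), the bound $\|R_z\|\le\varepsilon$ and (8) give $\|\hat z_m\|\le\alpha+\sqrt m\,\varepsilon/\Lambda$. By (12), this yields $\|\tau b\|<\varepsilon$ if $\gamma$ is small enough. In both problems,
$$\|\beta(\hat y)\|<2\varepsilon=1/\sqrt k.$$
By Lemma 3(a), we find a zero of $f$ with probability at least $1/4$, using at most $2^k(N_P+1)$ queries. Repeating until success takes at most $2^{k+2}(N_P+1)$ queries in expectation, for every $f$. For large $C_k$ this contradicts (F4). $\square$

**Corollary 1.** *Fix $k\ge2$ and let $L_pD/\varepsilon$ be sufficiently large.*

*(a) If $N_P$ exceeds a sufficiently large constant multiple of $\ell$, the optimal number of rounds of $Q$ is given by (1).*

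*(b) Under the same condition, (1) also gives the optimal number of individual calls in two cases: for affine monotone $Q$ (with $\nu=1$), and for either value of $\nu$ when $N_P=\ell^{\mathcal O(1)}$.*

*(c) For affine monotone $Q$, the optimal total number of calls of $P$ and $Q$ is*
$$\widetilde\Theta\left(\frac{L_qD}{\varepsilon}+\Big(\frac{L_pL_qD^2}{\varepsilon^2}\Big)^{1-1/k}\right).$$

**Proof.** For (a), combine Theorem 2 with Theorem 1 for
$$n=\min\big\{(N_P/(C\ell))^{1/(k-1)},\ L_pD/\varepsilon\big\},$$
where $C$ is the constant in the $P$-complexity of Theorem 1. In both cases of (b), the rounds have size $\widetilde{\mathcal O}(1)$.

For the upper bound in (c), take $n=\min\{\kappa^{1/k},L_pD/\varepsilon\}$. Conversely, by Theorem 2 a total budget $N$ must satisfy $N=\Omega(L_qD/\varepsilon+\kappa N^{-1/(k-1)})$, which gives the lower bound. $\square$

**Remark 2.** Theorem 2 applies to the class of [11], where Assumption 4 is absent. Fix $C,\sigma>0$ and take $k\ge1+C/\sigma$. Then any method with dimension-free budgets that makes at most $\kappa^C$ calls of $P$ needs $\Omega(\kappa^{1-\sigma})$ calls of $Q$. The exponent in the $Q$-complexity of Extragradient Sliding therefore cannot be improved.

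**Remark 3.** For nonlinear $Q$, rounds cannot in general be replaced by calls in (1). In problem (10), $p$ is $L_p/4$-Lipschitz and $Q$ is $L_q/2$-Lipschitz. Hence $P'(y,z)=(-L_py/4,0)$ and $Q'=R-P'$ also satisfy Assumptions 1–4. The operator $P'$ is known, and one call of $Q'$ is simulated by one call each of $P$ and $Q$. The proof of Theorem 2 then shows that $\Omega(\kappa^{1-1/k})$ calls of $Q'$ are needed, however many calls of $P'$ are made. For $k\ge3$ and $L_p=L_q$, this is polynomially larger than $L_qD/\varepsilon$.

**Remark 4.** Some questions remain open. For nonlinear monotone $Q$ and unlimited $N_P$, we have only located the optimal number of individual calls between $\Omega(L_qD/\varepsilon+\kappa^{1-1/k})$ and $\mathcal O(\kappa)$. The affine lower bound concerns the value oracle of [11] and does not cover products with the transpose of the linear part of $Q$. We have not optimized the dimension of the hard problems or the constants, which grow at least exponentially in $k$.
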